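# Exactly nonexpansive mappings for hybrid steepest descent over general convex bodies in randomized polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid steepest-descent methods solve VI(F, K) by means of a nonexpansive mapping whose fixed point set is K. Xu singled out the choice of an efficient, implementable mapping for general K as an unresolved difficulty. We construct such a mapping for every convex body in $\mathbb R^n$ given by a membership oracle and by known inner and outer balls. A random string is drawn once. With high probability, it determines an exactly nonexpansive retraction onto K that approximates the projection to a prescribed accuracy. The retraction is evaluated without error at rational points, in time polynomial in the dimension, the input length and the logarithm of the reciprocal distance to K. The main tool is an exactly computable self-concordant barrier. For the positive semidefinite cone, we give a deterministic retraction with relative accuracy $\varepsilon$ that uses $O(n^3+n^2\log(1/\varepsilon))$ exact real operations, including square roots, at every matrix. Finally, we exhibit a semialgebraic convex body for which no bounded number of such operations suffices.

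**Keywords:** hybrid steepest-descent method, variational inequalities, nonexpansive retraction, membership oracle, self-concordant barrier

## 1 Introduction

Let K be a nonempty closed convex subset of $\mathbb R^n$, with metric projection $P_K$ and distance function $d(x)=\|x-P_Kx\|$. For a strongly monotone Lipschitz operator F, the problem VI(F, K) asks for the point $x^*\in K$ satisfying
$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in K.$$
Yamada's hybrid steepest-descent method [1] avoids $P_K$ through the iteration
$$x_{k+1}=Tx_k-\lambda_kF(Tx_k),\tag{1}$$
where T is nonexpansive and $\operatorname{Fix}(T)=K$. The same hypothesis underlies later convergence theorems, such as those of Xu and Kim [2] and of H. Xu [3] for the modified and relaxed (MRHSD) method. In [3], K is an intersection of two simple sets, and the product of their projections is used as an approximation of $P_K$. That article ends with the problem of finding an efficient and implementable T for general K.

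The usual constructions combine projections onto simple sets or gradient steps for smooth functions [1]; see [4] for recent operator designs. Subgradient projections apply more widely, but are in general only quasi-nonexpansive [5]. The ellipsoid method approximates $P_K$ in polynomial time [6], and inexact evaluations with summable errors still give convergent iterations [7,8]. However, a truncated projection algorithm need not even define a continuous mapping. Kerger et al. [9] correct inexact answers so that they agree with some convex function, but their corrections depend on the earlier queries. None of these approaches supplies one mapping that meets the hypothesis of (1) for a general convex body. The obstacle is that T must be the identity on K, so its Lipschitz constant leaves no margin for numerical error.

This article makes three contributions. First, we solve the problem in the sense of randomized polynomial time for convex bodies with a membership oracle and known inner and outer balls (Theorem 3). We show that a computable barrier yields an exactly nonexpansive retraction (Theorem 1), and that such a barrier can be built from membership tests (Theorem 2). General barriers were known to exist [10,11], and sampling had been used to approximate the derivatives of one [12]. Here the computed function is itself a barrier. The use of one fixed random string to keep all answers consistent comes from local reconstruction [13].

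Second, for the semidefinite constraints tested in [3], we give a deterministic formula whose operation count is bounded independently of the input matrix (Theorem 4).

Third, we prove two limitations. Logarithmic dependence on $1/d(x)$ is necessary with a membership oracle (Proposition 1). A bounded operation count is impossible for some semialgebraic bodies (Theorem 5).

Section 2 collects preliminaries. Section 3 proves the retraction theorem, and Section 4 implements it for a general convex body. Section 5 treats semidefinite constraints, and Section 6 concludes.

## 2 Preliminaries

Let $n\ge2$ and let B be the Euclidean unit ball. A *retraction* onto K is a mapping into K that fixes K pointwise. Its fixed point set is therefore K.

In Sections 3 and 4, we assume $rB\subset K\subset RB$ with given rational $r,R>0$. An oracle decides whether a rational point belongs to K. Time is measured in the Turing model with this oracle. *Polynomial* always includes dependence on n and on the binary lengths of r, R and the input point.

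A *$\nu$-barrier* is a convex $C^3$ function $\Phi$ on $\operatorname{int}K$ that tends to infinity at $\partial K$ and satisfies
$$|D^3\Phi(y)[v,v,v]|\le2\|v\|_y^3,\qquad|D\Phi(y)[v]|\le\sqrt\nu\,\|v\|_y,$$
where $\|v\|_y^2=D^2\Phi(y)[v,v]$.

**Lemma 1** [10] *For a $\nu$-barrier and $y\in\operatorname{int}K$:*

(1) $|D^3\Phi(y)[u,v,w]|\le2\|u\|_y\|v\|_y\|w\|_y$;

(2) $y+v\in\operatorname{int}K$ *whenever* $\|v\|_y<1$;

(3) $\langle\nabla\Phi(y),z-y\rangle\le\nu$ *for all* $z\in K$.

**Lemma 2** [11] *The universal barrier $U(y)=\log\operatorname{vol}(K-y)^\circ$, where $^\circ$ denotes the polar, is an n-barrier.*

A *weak* membership oracle may err at points within a prescribed tolerance of the boundary.

**Lemma 3** [6, Chapter 4], [14] *Let C be a convex body with known inner and outer balls and a weak membership oracle.*

(1) *In polynomial time one can find a rational vector c and matrix A with $c+AB\subset C\subset c+aAB$, where $a=4n^2$. If $C=-C$, one can take $c=0$.*

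(2) *Linear functions can be maximized over C to accuracy $\xi$ in time polynomial also in $\log(1/\xi)$. With exact membership, the same holds for locating within distance $\xi$ the minimizer of a 1-strongly convex L-Lipschitz function whose values are available to any precision. The time is then polynomial also in $\log L$.*

(3) *A randomized algorithm estimates $\log\operatorname{vol}C$ to within $\xi$, with failure probability at most $\beta$, in time polynomial also in $1/\xi$ and $\log(1/\beta)$.*

**Lemma 4** *Let T be continuous on $\mathbb R^n$ and equal to the identity on a closed convex set K. Suppose that T is locally Lipschitz outside K, with $\|DT\|\le1$ almost everywhere there. Then T is nonexpansive.*

*Proof.* The mapping is 1-Lipschitz on every ball disjoint from K. A segment meets K in a possibly empty subsegment. By continuity, T is 1-Lipschitz on each of the at most three resulting pieces. ∎

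## 3 Retraction theorem

**Condition 3.1** A $\nu$-barrier $\Phi$ for K is given, with $\nu$ a positive integer. A deterministic procedure evaluates $\Phi$ to accuracy $\xi$ at rational $y\in\operatorname{int}K$, in time polynomial also in $\log(1/\xi)$ and $\log^+(1/\operatorname{dist}(y,\partial K))$.

Fix $\varepsilon\in(0,1]$, which we may take to be a power of $1/2$, and an integer $p\ge1$. Rescale so that $R=1$. We start from the barrier smoothing of the projection (see [15]),
$$y_s(x)=\operatorname*{argmin}_{y\in\operatorname{int}K}\left\{\tfrac12\|y-x\|^2+s^2\Phi(y)\right\}.$$
For $j\ge0$, put
$$\kappa=\frac{\varepsilon}{8\cdot4^p},\quad\delta_j=4^{-j},\quad\tau_j=\frac{\kappa\delta_j^{2p+1}}{64\cdot4^p},\quad s_j=\frac{\tau_j}{2\nu},\quad h_j=\frac{s_j\tau_j}{4n}.$$

At a vertex v of the grid $h_j\mathbb Z^n$, let $Y_j(v)$ be a rational point of K within $h_j^2$ of $y_{s_j}(v)$, computed by a fixed deterministic procedure. Extend $Y_j$ affinely over the standard Freudenthal–Kuhn triangulation. The simplex containing x is found by sorting the fractional parts of $x/h_j$. Its consecutive vertices differ by $h_j$ times distinct coordinate vectors. Define
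$$c_j(x)=\min\{1,\max\{0,\ \|x-Y_j(x)\|^2/\delta_j^2-1\}\}.$$

**Algorithm** If $x\in K$, return $Tx=x$. Otherwise:

Step 1: Find the first $j\ge0$ with $c_j(x)>0$.

Step 2: Set $Y(x)=c_j(x)Y_j(x)+(1-c_j(x))Y_{j+1}(x)$.

Step 3: Set $\alpha(x)=\kappa\min\{1,\|x-Y(x)\|^2\}^p$ and return $Tx=(1-\alpha(x))Y(x)$.

The last step creates the margin that absorbs the errors of the first two.

**Theorem 1** *Under Condition 3.1, T is a nonexpansive retraction onto K, and*
$$\|Tx-P_Kx\|\le\varepsilon R\min\{1,d(x)/R\}^{2p}\le\varepsilon d(x),\quad\forall x\in\mathbb R^n.\tag{2}$$
*For rational $x\notin K$, the point Tx is rational. It is computed exactly in deterministic time polynomial also in $\nu$, p, $\log(1/\varepsilon)$ and $\log^+(1/d(x))$.*

*Proof.* We proceed in four steps.

**Step 1.** *Properties of $y_s$.*

The point $y=y_s(x)$ satisfies $x-y=s^2\nabla\Phi(y)$. Hence
$$J=Dy_s(x)=(I+s^2\nabla^2\Phi(y))^{-1}$$
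is symmetric, with $0\preceq J\preceq I$ and $\|Ju\|_y\le\|u\|/(2s)$. Differentiating again gives
$$\langle D^2y_s[u,v],w\rangle=-s^2D^3\Phi(y)[Ju,Jv,Jw],$$
so $\|D^2y_s\|\le1/s$ by Lemma 1(1). Adding $\langle x-y,P_Kx-y\rangle\le s^2\nu$ and $\langle x-P_Kx,y-P_Kx\rangle\le0$ yields $\|y-P_Kx\|\le s\sqrt\nu$.

Write $y=\pi z$ with $z\in\partial K$ and $0\le\pi<1$, and let $f(t)=\Phi(tz)$. Lemma 1 gives $f''(t)\ge(1-t)^{-2}$ and $|f'(0)|\le\nu/r$. Therefore
$$\frac\pi{1-\pi}\le f'(\pi)-f'(0)\le\frac{\|x\|+1}{s^2}+\frac\nu r.$$
Thus $y\in(1-\gamma)K$ for an explicit rational $\gamma>0$ of polynomial length. On this body $\|\nabla\Phi\|\le\nu/(\gamma r)$. Lemma 3(2) now computes y to any accuracy, and an error below $\gamma r$ keeps the result in K. This supplies the vertex values in polynomial time.

**Step 2.** *Properties of $Y_j$.*

By convexity, $Y_j$ takes values in K. Each simplex has diameter $\sqrt n\,h_j$. In its interior, each column of $DY_j$ is a difference quotient along an edge. This column differs from the corresponding column of $Dy_{s_j}(x)$ by at most $\sqrt n\,h_j/s_j+2h_j$. Also $\|Y_j-y_{s_j}\|\le\sqrt n\,h_j+h_j^2$. Hence
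$$\|Y_j-P_K\|\le\tau_j,\qquad\|DY_j-Dy_{s_j}\|\le\tau_j\quad\text{a.e.}\tag{3}$$

**Step 3.** *Properties of Y.*

Let $x\notin K$ and $\theta=\min\{1,d(x)\}$. We have $c_i(x)=1$ whenever $2\delta_i\le d(x)$. So the index j in the algorithm exists and is $O(1+\log^+(1/d(x)))$, which gives the time bound.

If $c_j(x)>0$, then $d(x)>\delta_j-\tau_j\ge\delta_j/2$. Thus $\delta_j\le2\theta$ and $c_i(x)=1$ for all $i>j$. With $c_{-1}=0$, it follows that
$$Y=\sum_{i\ge0}(c_i-c_{i-1})Y_i.$$
The sum is locally finite outside K, so Y is locally Lipschitz there. By (3),
$$\|Y(x)-P_Kx\|\le\tau_j\le\kappa\theta^{2p}/64.\tag{4}$$

At almost every x, all $c_i$ and $Y_i$ are differentiable. Then $\nabla c_i(x)=0$ for $i\ne j$, because $c_i$ takes an extreme value, and $\|\nabla c_j(x)\|\le6/\delta_j$. Since $\|Y_j-Y_{j+1}\|\le2\tau_j$, we obtain
$$DY(x)=J+E,\qquad0\preceq J\preceq I,\qquad\|E\|\le13\tau_j/\delta_j\le\kappa\theta^{2p}/4,\tag{5}$$
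where J is now a convex combination of $Dy_{s_j}(x)$ and $Dy_{s_{j+1}}(x)$.

**Step 4.** *T is nonexpansive.*

We have $d(x)\le\|x-Y(x)\|\le2d(x)$, and so
$$\kappa\theta^{2p}\le\alpha\le4^p\kappa\theta^{2p}.$$
Together with (4) and $\|Y\|\le1$, this proves (2). In particular, T is continuous. Its values lie in K because $0\in K$.

At almost every $x\notin K$,
$$|D\alpha\,v|\le2p\sqrt{\kappa\alpha}\,\|v-DYv\|\le\sqrt{\alpha/2}\,\|v-DYv\|.$$
Since $\|Jv\|^2+\|v-Jv\|^2\le\|v\|^2$, estimate (5) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\|DT\,v\|&\le(1-\alpha)\|Jv\|+\sqrt{\alpha/2}\,\|v-Jv\|+2\|E\|\|v\|\\&\le\left(\sqrt{(1-\alpha)^2+\alpha/2}+\alpha/2\right)\|v\|.\end{aligned}$$
As $\alpha\le1/8$, the last square root is at most $\sqrt{1-\alpha}\le1-\alpha/2$. Lemma 4 completes the proof. ∎

The mapping T is therefore admissible in [1–3]. Estimate (2) also gives (1) any prescribed polynomial rate.

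**Corollary 1** *Let T be a retraction onto K satisfying (2), and let F be $\eta$-strongly monotone and L-Lipschitz. Take $\lambda_k=4p/(\eta(k+k_0))$ with $k_0\ge4pL^2/\eta^2$. Then the iterates (1) satisfy $\|Tx_k-x^*\|=O(k^{1-2p})$.*

*Proof.* Put $e_k=\|Tx_k-x^*\|$ and $l=k+k_0$. The mapping $P_K(I-\lambda_kF)$ fixes $x^*$ and has Lipschitz constant at most $1-\eta\lambda_k/2$. Also $d(x_{k+1})\le\lambda_k\max_K\|F\|$. By (2),
$$e_{k+1}\le(1-2p/l)e_k+Al^{-2p}$$
for some constant A. Enlarge A so that $e_0\le Ak_0^{1-2p}$. Since $1-(2p-1)/l\le(1+1/l)^{1-2p}$, induction gives $e_k\le Al^{1-2p}$. ∎

## 4 Implementation for a general convex body

We now remove Condition 3.1. In polynomial time, Lemma 3(3) evaluates U only to inverse polynomial accuracy, which is too coarse for Section 3. We use these estimates to define a different barrier exactly. Local polynomial models are joined by a partition of unity, as in Whitney's extension method, and the weights come from random partitions, in the spirit of [16]. The partitions must follow the local shape of K and be computable at one point without constructing them elsewhere.

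**Theorem 2** *Let $0<\beta<1$. There is an algorithm, using the membership oracle and one fixed string of random bits, with the following property. For each K, with probability at least $1-\beta$ over the string, there is a $3n$-barrier $\Phi$ whose value and first three derivatives the algorithm returns exactly at every rational $y\in\operatorname{int}K$. The time is polynomial also in $\log(1/\beta)$ and $\log^+(1/\operatorname{dist}(y,\partial K))$.*

*Proof.* Barriers are preserved by affine changes of variables. By Lemma 3(1), we may assume $B\subset K\subset aB$.

**Step 1.** *Local norms.*

For $x\in\operatorname{int}K$, let $|\cdot|_x$ be the norm with unit ball $(K-x)\cap(x-K)$. Convexity gives
$$|v|_{tx+(1-t)y}\le|v|_x/t\qquad(y\in K,\ 0<t\le1).\tag{6}$$
If $|z-x|_x\le1/2$, then $x\pm2(z-x)\in K$, and two applications of (6) give
$$\tfrac12|v|_x\le|v|_z\le2|v|_x.\tag{7}$$

Write $[D^if]_x$ for the norm of the multilinear form $D^if(x)$ with respect to $|\cdot|_x$. For $V=e^U$ and $|h|_x<1$, the substitution $\theta\mapsto\theta/(1-\langle\theta,h\rangle)$ gives
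$$V(x+h)=\int_{(K-x)^\circ}(1-\langle\theta,h\rangle)^{-n-1}\,d\theta.$$
Here $|\langle\theta,h\rangle|\le|h|_x$. Thus $[D^iV]_x\le(n+i)^iV(x)$, and
$$[D^iU]_x=O(n^i),\qquad1\le i\le4.\tag{8}$$

**Step 2.** *A random rounding.*

Fix $m\ge1$ and put $K_m=(1-2^{-m})K$. Let $\rho\le1/(32a\sqrt n)$ be a power of $1/2$, to be chosen in Step 5. Below, "poly" denotes a polynomial bound in n and m that is independent of $\rho$, x and K.

For rational z with $z+2^{-m-1}B\subset K$, Lemma 3(1) gives, deterministically, a matrix $A_z$ with
$$\|\xi\|/(4a)\le|A_z\xi|_z\le\|\xi\|.\tag{9}$$
To obtain it, halve the matrix of that lemma for $(K-z)\cap(z-K)$ and round the entries to multiples of $2^{-\ell}$. A fixed $\ell=O(m+\log n)$ suffices for (9).

For $x\in K_m$, let $\bar x=x/(1-2^{-m})$ and $x_k=(1-2^{-k})\bar x$ for $0\le k\le m$. Then $x_0=0$, $x_m=x$, and $x_k$ is the midpoint of $x_{k-1}$ and $\bar x\in K$. From (6) and $B\subset K\subset aB$,
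$$|v|_{x_k}\le2|v|_{x_{k-1}}\ \ (k\ge1),\qquad|v|_{x_k}\le a|v|_x,\qquad|v|_{x_k}\le2^m\|v\|.\tag{10}$$

Let G be the least power of two with $G\ge10nm$. Draw $u_1,\dots,u_m$ independently and uniformly from $\{0,1/G,\dots,(G-1)/G\}^n$. These shifts are shared by all x. Put $z_0=0$. Given $z_{k-1}$, write
$$x_k=\rho A_{z_{k-1}}(q_k+u_k+\xi_k),\qquad q_k\in\mathbb Z^n,\quad\xi_k\in[-\tfrac12,\tfrac12)^n,$$
and set $z_k=\rho A_{z_{k-1}}(q_k+u_k)$. By induction, (7), (9) and (10) give
$$|z_k-x_k|_{x_k}\le4|z_k-x_k|_{z_{k-1}}\le2\sqrt n\,\rho\le\tfrac12.\tag{11}$$
Consequently $|v|_{z_k}\le2^{m+1}\|v\|$, so $A_{z_k}$ is defined. Also $|v|_{z_k}\le2a|v|_x$.

**Step 3.** *Smooth weights.*

Choose a $C^3$ piecewise polynomial $\omega:\mathbb R\to[0,1]$ with rational coefficients and $\omega^{(i)}=O(G^i)$. Let it equal 1 for $|t|\le\frac12-\frac2G$ and 0 for $|t|\ge\frac12-\frac1G$. Set
$$w(x)=\prod_{k=1}^m\prod_{i=1}^n\omega(\xi_{k,i}(x)).$$

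If no $\xi_{k,i}(x)$ equals $-1/2$, all $z_k$ are constant near x. Otherwise, take the first k for which such a coordinate occurs. Then $z_{k-1}$ is locally constant, that coordinate stays close to $\pm1/2$, and w vanishes near x. So w is continuous on $K_m$ and $C^3$ in its interior. Where the $z_k$ are locally constant, each $\xi_k$ is affine and $\|D\xi_k\,v\|\le8a^2|v|_x/\rho$. Therefore
$$[D^iw]_x\le\mathrm{poly}\cdot\rho^{-i},\qquad0\le i\le3.\tag{12}$$

For fixed x and fixed earlier shifts, $\xi_{k,i}$ is uniform on G equally spaced points modulo 1. At most five of these have $\omega\ne1$. Hence $w(x)=1$ with probability at least $1/2$.

By (10) and (12), there is a finite net $\mathcal N\subset K_m$, independent of the shifts, such that w changes by at most $1/2$ between any point and its nearest net point. We may take $\log|\mathcal N|=O(n(m+\log(n/\rho)))$. Use
$$N=O\big(n(m+\log(n/\rho))+\log(1/\beta)\big)$$
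independent sequences of shifts, with weights $w_1,\dots,w_N$. A union bound over the net shows that, except with probability $\beta2^{-m-1}$,
$$W=w_1+\dots+w_N\ge\tfrac12\quad\text{on }K_m.\tag{13}$$
The algorithm never constructs the net.

**Step 4.** *Local cubic models.*

For a possible endpoint $z=z_m(x)$, put $g(\xi)=U(z+\rho A_z\xi)$ on the ball $\|\xi\|\le16a\sqrt n$. By (7), (9) and (11), this ball contains the point corresponding to x. By (7)–(9), the fourth partial derivatives of g are at most $\mathrm{poly}\cdot\rho^4$ on the ball.

For each multi-index $\mu$ with $|\mu|\le3$, compute a rational estimate $\hat g(\mu)$ of $g(\mu)$ with error at most $\rho^4$. Lemma 3(3) applies here. Indeed, at a node $y=z+\rho A_z\mu$,
$$(2a)^{-1}B\subset(K-y)^\circ\subset2^{m+2}B,$$
and linear optimization over K gives a weak membership oracle for this polar.

All possible nodes lie in $aB\cap\rho2^{-\ell}G^{-1}\mathbb Z^n$. The logarithm of their number is polynomial in n, m and $\log(1/\rho)$. We can therefore make all estimates simultaneously correct, except with probability $\beta2^{-m-1}$. The same random bits are used at every node, since a union bound needs no independence. Each estimate is then a fixed function of its node.

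Define
$$Q_z(z+\rho A_z\xi)=\sum_{|\mu|\le3}(\Delta^\mu\hat g)(0)\binom{\xi}{\mu},$$
where $\Delta^\mu$ denotes forward differences. This formula reproduces cubics. It maps data bounded by 1 to a polynomial whose derivatives of orders 0 to 3 are at most poly on our ball. Comparing g with its cubic Taylor polynomial and using (9), we obtain
$$[D^i(Q_z-U)]_x\le\mathrm{poly}\cdot\rho^{4-i},\qquad0\le i\le3.\tag{14}$$

**Step 5.** *Joining the models on $K_m$.*

Let $z^{(l)}(x)$ be the endpoint for the l-th sequence of shifts, and put
$$U_m(x)=\frac1{W(x)}\sum_{l=1}^Nw_l(x)\,Q_{z^{(l)}(x)}(x).$$
Each weight vanishes near every discontinuity of its endpoint, so $U_m$ is $C^3$ on $\operatorname{int}K_m$. Apply the product and quotient rules to
$$U_m-U=W^{-1}\sum_lw_l\,(Q_{z^{(l)}}-U).$$
By (12)–(14),
$$[D^i(U_m-U)]_x\le\mathrm{poly}\cdot N^4\rho^{4-i},\qquad0\le i\le3.$$

The number N depends only logarithmically on $1/\rho$. Hence some $\rho$, with $1/\rho$ polynomial in n, m and $\log(1/\beta)$, makes all these errors at most $cn^{-3}$. Here $c\le1/2$ is a small absolute constant. An evaluation of $U_m$ uses Nm roundings and $O(Nn^3)$ volume estimates, followed by rational arithmetic of polynomial length. The same holds for its first three derivatives.

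The failure probabilities sum to at most $\beta$ over $m\ge1$. From now on, assume that no failure occurs.

**Step 6.** *Joining all values of m.*

Let $x=\pi z$ with $z\in\partial K$ and $1-2^{-m}\le\pi<1$. Take a supporting functional $\theta$ at z with $\langle\theta,z\rangle=1$. The polar $(K-x)^\circ$ contains $(2a)^{-1}B$ and the point $\theta/(1-\pi)$, whose norm is at least $2^m/a$. Hence
$$U(x)\ge m\log2-O(n\log n).$$
We can thus choose $m_j=O(j+n\log n)$ so that $U>3j+2$ outside $\operatorname{int}K_{m_j}$.

Fix a nonincreasing $C^3$ piecewise polynomial $\chi$ with rational coefficients, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Let $\chi_j=\chi(U_{m_j}-3j)$ on $K_{m_j}$ and $\chi_j=0$ elsewhere, with $\chi_{-1}=0$. For $j\ge0$, the function $\chi_j$ is $C^3$ on $\operatorname{int}K$. It equals 1 where $U\le3j-\frac12$ and 0 where $U\ge3j+\frac32$. By (8), $[D^i\chi_j]_x=O(n^i)$. Define
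$$\tilde U=\sum_{j\ge0}(\chi_j-\chi_{j-1})U_{m_j}.$$
The weights sum to 1, and each point lies in the supports of at most two of them. For small enough c,
$$[D^i(\tilde U-U)]_x\le0.1,\qquad0\le i\le3.$$

Let $\|\cdot\|_x$ be the Hessian norm of U. Lemma 1(2) gives $|v|_x\le\|v\|_x$, so Lemma 2 yields
$$D^2\tilde U[v,v]\ge0.9\|v\|_x^2,\quad|D^3\tilde U[v,v,v]|\le2.1\|v\|_x^3,\quad|D\tilde U[v]|\le1.1\sqrt n\,\|v\|_x.$$
Also $\tilde U\to\infty$ at $\partial K$. Since $2.1/0.9^{3/2}<2\sqrt2$ and $2(1.1)^2/0.9<3$, the function $\Phi=2\tilde U$ is a $3n$-barrier.

To evaluate it at y, compute the terms until $\chi_j(y)=1$. The bound $U(y)\le n\log(2/\operatorname{dist}(y,\partial K))$ gives the stated running time. ∎

Once the string is fixed, this procedure is deterministic and satisfies Condition 3.1. Theorems 1 and 2 therefore give the main result.

**Theorem 3** *Let $rB\subset K\subset RB$ be a convex body in $\mathbb R^n$ with a membership oracle. Let $\varepsilon,\beta\in(0,1)$ and let $p\ge1$ be an integer. With probability at least $1-\beta$, one random string determines a nonexpansive retraction T onto K satisfying (2). At every rational $x\notin K$, the value Tx is computed exactly in time polynomial in n, the input length, p, $\log(1/\varepsilon)$, $\log(1/\beta)$ and $\log^+(1/d(x))$. At rational $x\in K$, one membership test suffices.*

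Neither the dependence on n nor that on $d(x)$ can be removed.

**Proposition 1** *Let $0<\delta<1$ and $x=(0,\dots,0,1+\delta)$. For u in the unit ball of $\mathbb R^{n-1}$, put*
$$K_u=\{(z',z_n)\in3B:z_n+\langle u,z'\rangle\le1\},$$
*so that $\frac12B\subset K_u$ and $\delta/2\le d(x)\le\delta$. Suppose that an algorithm makes at most q membership tests and, for each u, returns with probability at least $1/2$ the value Tx of some nonexpansive T with $\operatorname{Fix}(T)=K_u$. Then $q\ge(n-1)\log_2(1/\delta)-1$.*

*Proof.* For any nonexpansive T with fixed point set K, and any $x\notin K$,
$$w=x-Tx\ne0,\qquad\langle w,z-x\rangle\le0,\quad\forall z\in K.\tag{15}$$
Taking $z=(z',1-\langle u,z'\rangle)$ with $\|z'\|\le1$ gives $\|w'-w_nu\|\le\delta w_n$. Thus $w_n>0$, and a correct output locates u within distance $\delta$. A fixed random string allows at most $2^q$ outputs. Averaging over uniform u and over the string gives $2^q\delta^{n-1}\ge1/2$. ∎

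## 5 Semidefinite constraints

The experiments in [3] use the intersection of the positive semidefinite cone $S^n_+$ with a box, in the Frobenius norm. The usual projection onto $S^n_+$ requires an eigenvalue decomposition. We replace it by a finite formula. In this section, arithmetic operations, comparisons and square roots on real numbers are exact and have unit cost.

**Theorem 4** *For $0<\varepsilon\le1$, there is a nonexpansive retraction T from the symmetric $n\times n$ matrices onto $S^n_+$ such that*
$$\|TX-P_{S^n_+}X\|_F\le\varepsilon\,d(X).$$
*It is evaluated at every X with $O(n^3+n^2\log(1/\varepsilon))$ operations.*

We need two lemmas. Write $\xi_-=\max\{-\xi,0\}$. For $\lambda\in\mathbb R^n\setminus\mathbb R^n_+$, let $t=\max_i(-\lambda_i)>0$. Let $e_k$ and $f_k$ be the elementary symmetric polynomials of $(\lambda_i)$ and $(\lambda_i^2)$, respectively. Put
$$s_0=2n\max_{1\le k\le n}\varphi_k,\qquad\varphi_k=\begin{cases}-e_k/\sqrt{f_{k-1}},&e_k<0,\\0,&e_k\ge0.\end{cases}$$

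**Lemma 5** *Let $C=2n4^{n+1}$. Outside $\mathbb R^n_+$, the function $s_0$ is locally Lipschitz and $t\le s_0\le Ct$. Almost everywhere there, $|\partial_is_0|\le C$ and $|\lambda_i\partial_is_0|\le Ct$.*

*Proof.* Let $M_k$ be the product of the k largest $|\lambda_i|$. Then
$$M_k\le\sqrt{f_k}\le2^{n/2}M_k,\qquad|e_k|\le2^nM_k.$$
So $\varphi_k$ is at most $2^n$ times the k-th largest $|\lambda_i|$, and it is continuous even where $f_{k-1}=0$.

Each negative monomial of $e_k$ has modulus at most $tM_{k-1}$. If $e_k<0$, it follows that $\varphi_k\le2^nt$ and that the moduli of all monomials sum to at most $2^{n+1}tM_{k-1}$. This sum also bounds $|\lambda_i\partial_ie_k|$. Since $|\lambda_i\partial_if_{k-1}|\le2f_{k-1}$, we get $|\lambda_i\partial_i\varphi_k|\le2^{n+2}t$.

Next, $|\partial_ie_k|\le2^nM_{k-1}$. For $k\ge2$, we also have $|\partial_i\sqrt{f_{k-1}}|\le\sqrt{f_{k-2}}$ and $M_kM_{k-2}\le M_{k-1}^2$. Hence $|\partial_i\varphi_k|\le2^n+2^{3n/2}$ wherever $e_k<0$.

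Finally, $\sum_ke_kt^{n-k}=\prod_j(\lambda_j+t)=0$. Put $\Pi=|\prod_j(\lambda_j+\mathrm it)|$, so that $\Pi^2=\sum_kf_kt^{2(n-k)}$. Then
$$\Pi\le\sum_k|e_k|t^{n-k}=2\sum_k(e_k)_-t^{n-k}\le\frac{s_0}n\sum_{k=1}^n\sqrt{f_{k-1}}\,t^{n-k}\le\frac{s_0\Pi}t.$$
Thus $s_0\ge t$. Locally, $s_0/(2n)$ is therefore a maximum of positive smooth functions $\varphi_k$, and the remaining claims follow. ∎

For a power of two $N\ge8$ and $\xi\ge-1$, put $z=1+\xi$ and
$$S(z)=\sum_{j=0}^{N-1}z^j,\qquad h_N(\xi)=\frac1{S(z)}+\frac1{N(1+z)}.$$

**Lemma 6** *The functions $a=-h_N'$ and $b=h_N+\xi a$ satisfy*
$$0<h_N-\xi_-\le\frac2N,\quad\frac1{N(2+\xi)^2}\le a\le\frac98,\quad\max\{0,\xi a\}\le b\le\frac2N,\quad\frac{b^2}a\le\frac8N.$$
*Moreover, $a\ge1/30$ when $\xi\le1/N$.*

*Proof.* For $z\le1$, we have $1/S-(1-z)=z^N/S\in[0,1/N]$. For $z\ge1$, we have $1/S\le1/N$. This proves the first claim.

The term $1/S$ contributes $a_0=S'/S^2$ and $b_0=Nz^{N-1}/S^2$. The identity
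$$S^2=\sum_{j=0}^{N-2}(j+1)(z^j+z^{2N-2-j})+Nz^{N-1}$$
shows that $0<a_0\le1$, and that $a_0\ge1/4$ for $z\le1$. For $1\le z\le1+1/N$, the bounds $S\le eN$ and $S'\ge N^2/4$ give $a_0\ge1/30$.

The arithmetic–geometric mean inequality gives $b_0\le1/N$. Also $b_0/a_0\le2z$. Thus $b_0^2/a_0\le4/N$ for $z\le2$. For $z\ge2$, we have $b_0^2/a_0\le2Nz^{2-N}\le4/N$.

The second term contributes $a_1=1/(N(1+z)^2)\le1/N$ and $b_1=2za_1\le1/N$, with $b_1^2/a_1\le4/N$. To conclude, add the contributions and use $b^2/a\le b_0^2/a_0+b_1^2/a_1$. ∎

*Proof of Theorem 4.* Let N and $N_0$ be the least powers of two with $N\ge2^{16}n^2/\varepsilon$ and $N_0\ge4nCN^2$. Put $TX=X$ for $X\succeq0$. Otherwise, take $s_0$ as above for the eigenvalues $\lambda$ of X, and set
$$s=s_0\operatorname{tr}h_{N_0}(X/s_0),\qquad TX=X+s\,h_N(X/s).\tag{16}$$

**Step 1.** *The scale s.*

Lemmas 5 and 6 give $t\le s\le(n+1)t$. Let $a_i^0,b_i^0$ be the values of a, b for $h_{N_0}$ at $\lambda_i/s_0$. Almost everywhere,
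$$\partial_is=-a_i^0+\Big(\sum_jb_j^0\Big)\partial_is_0.$$
Hence
$$|\partial_is|\le2,\qquad\lambda_i|\partial_is|\le4nCt/N_0\le s/N^2\quad\text{if }\lambda_i>0.\tag{17}$$

**Step 2.** *The action on eigenvalues.*

Let $\psi_i(\lambda)=\lambda_i+sh_N(\xi_i)$, where $\xi_i=\lambda_i/s$, and let $\psi$ be the identity on $\mathbb R^n_+$. By Lemma 6, $\psi$ maps into $\mathbb R^n_+$, and
$$\|\psi(\lambda)-P_{\mathbb R^n_+}\lambda\|\le2\sqrt n\,s/N\le\varepsilon t.$$
This proves the accuracy and retraction claims, and shows that $\psi$ is continuous.

Let $a_i,b_i$ be the values for $h_N$ at $\xi_i$. If $\xi_i\le1/N$, then $(\partial_is)^2/a_i\le120$. Otherwise $2+\xi_i\le3N\xi_i$, and (17) gives $(\partial_is)^2/a_i\le9/N$. Therefore the rank-one matrix $E_{ij}=b_i\,\partial_js/\sqrt{a_ia_j}$ satisfies
$$\|E\|^2\le\frac{8n}N\cdot120n\le\frac1{64}.$$

With $A=\operatorname{diag}(a_i)$, we have $D\psi=I-A^{1/2}(I-E)A^{1/2}$. For $w=A^{1/2}v$,
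$$\begin{aligned}\|v\|^2-\|D\psi\,v\|^2&\ge2\langle w,w-Ew\rangle-\tfrac98\|w-Ew\|^2\\&\ge\left(\tfrac74-\left(\tfrac98\right)^3\right)\|w\|^2\ge0.\end{aligned}$$
By Lemma 4, $\psi$ is nonexpansive.

**Step 3.** *Passage to matrices.*

We use the argument of Hoffman and Wielandt [17]. Let X, Y have eigenvalues $\lambda,\mu$ and orthonormal eigenvectors $u_i,v_j$. Then
$$\|TX-TY\|_F^2=\sum_{i,j}\langle u_i,v_j\rangle^2(\psi_i(\lambda)-\psi_j(\mu))^2.$$
The matrix $(\langle u_i,v_j\rangle^2)$ is doubly stochastic, hence a convex combination $\sum_Pc_PP$ of permutation matrices. Since $\psi$ commutes with permutations,
$$\|TX-TY\|_F^2=\sum_Pc_P\|\psi(\lambda)-\psi(P\mu)\|^2\le\sum_Pc_P\|\lambda-P\mu\|^2=\|X-Y\|_F^2.$$

**Step 4.** *Operation count.*

Householder tridiagonalization gives the characteristic polynomial $\chi_X$ in $O(n^3)$ operations. Its coefficients give the $e_k$, and those of $\chi_X(z)\chi_X(-z)$ give the $f_k$. We have $X\succeq0$ exactly when all $e_k\ge0$.

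Evaluate the rational functions in (16) in $\mathbb R[z]/(\chi_X)$. Their denominators are positive at every eigenvalue and so are invertible in this algebra. A product, an inverse by the Euclidean algorithm, or a trace by Newton's identities costs $O(n^2)$ operations. Since
$$S(z)=(1+z)(1+z^2)\cdots(1+z^{N/2}),$$
only $O(\log N_0)=O(n+\log(1/\varepsilon))$ of these are needed. The result is a polynomial of degree below n. Evaluating it at the tridiagonal matrix by Horner's rule and transforming back costs $O(n^3)$ operations. ∎

**Corollary 2** *Let T be as in Theorem 4, and let $\mathcal B$ be a box of symmetric matrices that meets $S^n_+$. Then $TP_{\mathcal B}$ is nonexpansive, has fixed point set $S^n_+\cap\mathcal B$, and costs $O(n^3+n^2\log(1/\varepsilon))$ operations.*

*Proof.* Only the fixed point set needs checking. If $X=TP_{\mathcal B}X$ and $Z\in S^n_+\cap\mathcal B$, then
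$$\|X-Z\|_F^2\le\|P_{\mathcal B}X-Z\|_F^2\le\|X-Z\|_F^2-\|X-P_{\mathcal B}X\|_F^2.$$
Hence $X=P_{\mathcal B}X=TX$. The reverse inclusion is immediate. ∎

The existence of a finite formula does not extend to all semialgebraic sets.

**Theorem 5** *There is a semialgebraic convex body $K\subset\mathbb R^3$ for which no nonexpansive T with $\operatorname{Fix}(T)=K$ can be evaluated in a uniformly bounded number of arithmetic operations, comparisons and extractions of real radicals. This holds even if the program contains finitely many arbitrary real constants.*

*Proof.* Let $\theta(t)$ be the real root of $\theta^5+\theta=t$. On $[-1,1]$ we have $|\theta|\le1$, $|\theta'|\le1$ and $|\theta''|\le20$. Thus $g(t,u)=u\theta(t)+11(t^2+u^2)$ is convex on $[-1,1]^2$. Put
$$K=\{(t,u,v):|t|\le1,\ |u|\le1,\ g(t,u)\le v\le24\}.$$

Suppose that a program exists. Let $\Bbbk$ be the field generated by its constants, and choose $t\in(0,1)$ transcendental over $\Bbbk$. Let $\mathbb F\subset\mathbb R$ be the smallest field containing $\Bbbk(t)$ that is closed under real radicals.

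Run the program at $x_\delta=(t,0,11t^2-\delta)$. By induction over the bounded number of steps, it follows one branch for all small $\delta>0$, and every computed number is a convergent Puiseux series in $\delta$ with coefficients in $\mathbb F$. Indeed, signs are decided by leading coefficients, while quotients and radicals are expanded by the binomial series.

By (15), the direction of $w=x_\delta-Tx_\delta$ tends to the unique outer normal direction of K at $x_0$, which is that of $(22t,\theta(t),-1)$. Thus $-w_2/w_3\to\theta(t)$, and so $\theta(t)\in\mathbb F$.

However, $Z^5+Z$ has four simple critical points with distinct critical values. Its monodromy group is transitive and generated by transpositions, so it is $S_5$. Hence $Z^5+Z-t$ has Galois group $S_5$ over $\Bbbk(t)$, and none of its roots lies in a radical extension. This is a contradiction. ∎

## 6 Conclusions and discussions

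Every finite-dimensional convex body with a membership oracle and known inner and outer balls admits an exactly nonexpansive retraction that can be implemented in randomized polynomial time. The cost is polynomial in $\log^+(1/d(x))$, and some logarithmic dependence is necessary. Randomness is not needed when a computable barrier is given. For the semidefinite cone, the number of real operations can be bounded independently of the point, while Theorem 5 excludes this for some semialgebraic bodies.

These are complexity results, and we report no numerical experiments. The polynomial in Theorem 3 has not been optimized. Theorem 4 concerns exact real arithmetic and makes no claim about bit complexity or floating-point stability. We do not know whether Theorem 3 has a deterministic counterpart.

## References

1. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. Stud Comput Math. **8**, 473–504 (2001)
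2. Xu, HK, Kim, TH: Convergence of hybrid steepest-descent methods for variational inequalities. J Optim Theory Appl. **119**, 185–201 (2003)
3. Xu, H: Efficient implementation of a modified and relaxed hybrid steepest-descent method for a type of variational inequality. J Inequal Appl. **2012**, 93 (2012)
4. Barros, P, Guigues, V, Behling, R, Santos, LR: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
5. Yamada, I, Ogura, N: Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings. Numer Funct Anal Optim. **25**, 619–655 (2004)
6. Grötschel, M, Lovász, L, Schrijver, A: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
7. Combettes, PL: Quasi-Fejérian analysis of some optimization algorithms. Stud Comput Math. **8**, 115–152 (2001)
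8. Rontsis, N, Goulart, P, Nakatsukasa, Y: Efficient semidefinite programming with approximate ADMM. J Optim Theory Appl. **192**, 292–320 (2022)
9. Kerger, P, Molinaro, M, Jiang, H, Basu, A: A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. In Proceedings of the 41st International Conference on Machine Learning (2024)
10. Nesterov, Y, Nemirovskii, A: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
11. Lee, YT, Yue, MC: Universal barrier is n-self-concordant. Math Oper Res. **46**, 1129–1148 (2021)
12. Abernethy, J, Hazan, E: Faster convex optimization: simulated annealing with an efficient universal barrier. In Proceedings of the 33rd International Conference on Machine Learning (2016)
13. Saks, M, Seshadhri, C: Local monotonicity reconstruction. SIAM J Comput. **39**, 2897–2926 (2010)
14. Dyer, M, Frieze, A, Kannan, R: A random polynomial-time algorithm for approximating the volume of convex bodies. J ACM. **38**, 1–17 (1991)
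15. Chua, CB, Li, Z: A barrier-based smoothing proximal point algorithm for NCPs over closed convex cones. SIAM J Optim. **23**, 745–769 (2013)
16. Lee, JR, Naor, A: Extending Lipschitz functions via random metric partitions. Invent Math. **160**, 59–95 (2005)
17. Hoffman, AJ, Wielandt, HW: The variation of the spectrum of a normal matrix. Duke Math J. **20**, 37–39 (1953)
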